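# When Does an Epidemic Erase the Safe Values? Thresholds for Eventual Resilient Consensus under Worst-Case SIR Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A susceptible-infected-recovered (SIR) epidemic of malicious faults always ends, but it may first overwrite the memory of nearly every agent. We ask when some deterministic protocol can still bring the agents to agree on a value in the range of the initial healthy values. The network is strongly connected, and an adversary places the infections. The agents know the network and the case counts, but not who is or was infected. For epidemics that are slow relative to communication, such agreement is impossible if and only if the network can be swept at no more than twice the rate of infection, with a front no larger than twice the number of continuing cases. For other epidemics the criterion holds up to an additive error $O(\sqrt{\mu n})$ in the front, where $n$ is the number of agents and $\mu$ bounds the infections and recoveries per round. In the limit of large populations, short sampling periods and small initial infection, this gives each network a sharp critical reproduction number. Under constant contact reduction it lies between $2\ln 2$ and about $5.357$, and both ends are approached. Only the final value is required to be safe, and our protocols use exponential computation.

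## 1 Introduction

Wang, Ishii, Bonnet and Défago [1] introduced a consensus problem in which malicious behavior spreads by the SIR model. Infected agents broadcast arbitrary values and recover with corrupted memory, while a policy maker limits the peak by reducing contacts. They observe that, because the epidemic must end, the gravest danger is that the safe values disappear from the whole system. They exclude this by keeping every healthy agent safe at every round with a mean subsequence reduced (MSR) algorithm. On noncomplete graphs, their guarantee needs a basic reproduction number $R_0<2$ and more than $n/2+2F$ neighbors per agent, where $F$ is the pruning number.

This paper asks when the safe values are really lost, in the sense that no protocol can recover one after the epidemic. Degree and connectivity do not decide this, since a part of the network that is cut off and corrupted may be repaired later. The peak does not decide it either. The answer compares the whole epidemic curve with the boundary sizes met in sweeping across the network.

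*Related works:* For faults at fixed agents, MSR algorithms are characterized by graph robustness [2]. Over all protocols with local broadcast, $f$ such faults can be tolerated on an undirected graph exactly when the minimum degree is at least $2f$ and the connectivity at least $\lfloor 3f/2\rfloor+1$ [3]; directed graphs are treated in [4]. Mobile faults are studied in [5]–[7], and [7] gives the sufficient condition used in [1]. These works bound the number of simultaneous faults and do not prescribe its course in time.

Closest to our question is the persistent bit problem of Kutten and Patt-Shamir [8], where a replicated bit is restored after transient faults hit a minority of the nodes. An epidemic can hit a large majority, a few agents at a time, so repair must proceed during the attack.

Our tools come from graph searching, which Franklin, Galil and Yung [9] linked to mobile eavesdroppers. Recursion (5) below is the search game studied by Bernshteyn and Lee [10]. They show that monotone strategies in that game are governed by pathwidth, and that nonmonotone ones can be far stronger. We use the uncrossing argument of Bienstock and Seymour [11], and limit the gain from nonmonotonicity by counting infections.

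*Contributions:* In the model of Section 2, we obtain three results.

First, we characterize the pairs of a network and an epidemic curve for which the safe values are lost (Theorem 4.1). The criterion is exact for slow epidemics. Otherwise it has an additive error $5\sqrt{\mu n}$, whose order is attained for $\mu=1$.

Second, for the static and dynamic policies of [1], we identify the critical reproduction number of every strongly connected network. The error vanishes, uniformly over networks, with the sampling period, the initial infection and $1/n$ (Theorem 5.1).

Third, in the same regime and at a fixed distance below the threshold, a number of transmissions independent of $n$ suffices during the epidemic (Theorem 5.2).

*Outline:* Section 2 gives the model, and Section 3 reduces the problem to pairs of outbreaks. Section 4 treats general epidemic curves and Section 5 the two policies. Section 6 evaluates the threshold on examples, and Section 7 concludes.

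## 2 Problem Formulation

### 2.1 Preliminaries on Graphs

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph with $n\ge2$ nodes and in-degrees ranging from $d_{\min}$ to $d_{\max}$. The set $\mathcal N_i^+$ consists of $i$ and its in-neighbors. The interior and boundary of $X\subseteq\mathcal V$ are
$$X^\circ=\{i:\mathcal N_i^+\subseteq X\},\qquad \partial X=X\setminus X^\circ .$$
The interior is monotone in $X$ and commutes with intersections. Hence
$$\partial Y\subseteq\partial X\cup(Y\setminus X)\quad\text{for }X\subseteq Y, \tag{1}$$
$$|\partial(X\cap Y)|+|\partial(X\cup Y)|\le|\partial X|+|\partial Y|. \tag{2}$$

The *profile* of an ordering $v_1,\dots,v_n$ of the nodes is $p(j)=|\partial\{v_1,\dots,v_j\}|$ for $0\le j\le n$. For undirected graphs, the least possible $\max_j p(j)$ is the vertex separation number, which equals the pathwidth [12].

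### 2.2 First Layer with the Epidemic

An *epidemic curve* specifies the number $c(k)$ of agents infected up to round $k$ and the number $q(k)$ recovered by round $k$. These are nondecreasing integer sequences with $c(-1)=q(-1)=0$, $c(0)<n$, and $q(k+1)\le c(k)\le n$ for $k\ge-1$. The epidemic ends at some round $K$, meaning that $c(k)=q(k)=c(K)$ for $k\ge K$. We write:

- $a(k)=c(k)-c(k-1)$ for the new infections;
- $r(k)=q(k)-q(k-1)$ for the new recoveries;
- $f(k)=c(k)-q(k)$ for the current cases;
- $h(k)=c(k)-q(k+1)$ for the cases that continue into round $k+1$.

Let $\mu=\max_k\max\{a(k),r(k)\}$.

An *outbreak* $\sigma$ is a sequence of sets $\sigma(k)\subseteq\mathcal V$ of infectious agents with $|\sigma(k)|=f(k)$ and $|\sigma(k)\setminus\sigma(k-1)|=a(k)$, in which each agent is infectious for one interval of rounds or never. Let $\Sigma$ be the set of all outbreaks with the given curve. The orders of infection and recovery determine an outbreak, so $|\Sigma|\le(n!)^2$.

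The adversary may choose any $\sigma\in\Sigma$. In particular, we impose no counterpart of the heterogeneity bound in [1].

### 2.3 Second Layer with the Agents

Agent $i$ has an initial value $x_i(0)\in\mathbb R$. In each round it broadcasts a state $z_i(k)$, which may be of any size.

An agent $i\notin\sigma(k)$ is *regular* at round $k$. Its state is a function of $x_i(0)$ if $k=0$, and of the states $z_j(k-1)$, $j\in\mathcal N_i^+$, otherwise. Its value $x_i(k)$ is a function of $z_i(k)$. A *protocol* is a choice of these functions, which may depend on $i$, $k$, the graph and the curve.

For $i\in\sigma(k)$, the adversary chooses $z_i(k)$. Thus the cured round of [1] counts as infectious, and an agent is never told that it has been infected.

Let $\mathcal B=[\underline x,\overline x]$ be the range of the initial values of the agents outside $\sigma(0)$.

**Definition 2.1** (*Eventual resilient consensus*). The safe values *survive* if some protocol ensures
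$$\max_{i,j}|x_i(k)-x_j(k)|\to0,\qquad \max_i\operatorname{dist}(x_i(k),\mathcal B)\to0$$
for all initial values, outbreaks and behaviors of the infectious agents. Otherwise the curve *erases* the safe values.

This is weaker than resilient consensus in [1], where regular values stay safe at all rounds. Our impossibility results therefore cover that requirement too.

## 3 Eventual Resilient Consensus and Pairs of Outbreaks

The following protocol runs one filter for each fault hypothesis, a familiar device in fault identification (see, e.g., [13]).

**Algorithm 3.1.** Agent $i$ stores a number $y_i^\tau$ for every $\tau\in\Sigma$, starting from $y_i^\tau(0)=x_i(0)$. At each round $k\ge1$, a regular agent takes two steps.

1. For every $\tau$, it discards the agents that $\tau$ declares infectious and sets
$$y_i^\tau(k)=\max\{y_j^\tau(k-1): j\in\mathcal N_i^+\setminus\tau(k-1)\}, \tag{3}$$
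where $\max\emptyset=-\infty$.
2. It takes the value
$$x_i(k)=\min\{y_i^\tau(k):\tau\in\Sigma,\ i\notin\tau(k)\}, \tag{4}$$
or $0$ if this minimum is not finite.

For $\sigma,\tau\in\Sigma$, put $U(k)=\sigma(k)\cup\tau(k)$ and
$$Z(-1)=\emptyset,\qquad Z(k)=Z(k-1)^\circ\cup U(k). \tag{5}$$
We call $(\sigma,\tau)$ an *erasing pair* if $Z(K)=\mathcal V$.

**Lemma 3.1.** *If an erasing pair exists, the curve erases the safe values. Otherwise, under Algorithm 3.1, all agents hold one constant value in $\mathcal B$ from round $K+n$ on.*

*Proof:* Let $(\sigma,\tau)$ be erasing and fix any protocol. We build two runs together. The first has all initial values $0$ and outbreak $\sigma$. The second has all initial values $1$ and outbreak $\tau$. In each round, an agent that is infectious in just one run is given the state that it has in the other. An agent that is infectious in both is given the same state in both.

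By induction, each agent of $Z(k)$ has the same state in the two runs at round $k$. The runs therefore coincide from round $K$ on, and their values cannot approach both $0$ and $1$.

Now run Algorithm 3.1 with true outbreak $\sigma$. Take any $\tau\in\Sigma$ and form $Z$ from $(\sigma,\tau)$. We claim that
$$y_i^\sigma(k)\le\overline x\ \text{ for } i\notin\sigma(k),\qquad y_i^\tau(k)\ge\underline x\ \text{ for } i\notin Z(k). \tag{6}$$
Both bounds hold at $k=0$. The first persists because (3), applied with $\sigma$, reads only regular agents. For the second, an agent $i\notin Z(k)$ is regular and has some $j\in\mathcal N_i^+\setminus Z(k-1)$. This $j$ lies outside $\tau(k-1)$, so (3) reads it.

After round $K$, rule (3) is ordinary max-consensus. Hence, for $k\ge K+n$, the minimum in (4) equals
$$x^*=\min_{\tau\in\Sigma}\max_{j\in\mathcal V}y_j^\tau(K) \tag{7}$$
at every agent. By (6), $x^*\le\overline x$. If no pair is erasing, (6) also gives $x^*\ge\underline x$. $\square$

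With enough neighbors, the same algorithm meets the original requirement of [1].

**Proposition 3.1.** *If $d_{\min}\ge2\max_k f(k)$, then Algorithm 3.1 reaches consensus and keeps all regular values in $\mathcal B$ at every round.*

*Proof:* Each $U(k)$ has empty interior, so $Z(k)=U(k)$ for every pair. Apply (4), (6) and Lemma 3.1. $\square$

## 4 Resiliency Results for General Epidemic Curves

### 4.1 The Sweep Criterion

An erasing pair may give up territory and retake it, and each of its outbreaks must follow the curve exactly. We replace it by a single increasing family of sets.

**Definition 4.1** (*Sweep*). A *sweep with slack $s$* is a chain $\emptyset=X(-1)\subseteq X(0)\subseteq\dots\subseteq X(K)=\mathcal V$ such that, for $0\le k\le K$,
$$|X(k)\setminus X(k-1)|\le2a(k),\qquad |\partial X(k)|\le2h(k)+s. \tag{8}$$

The next lemma is the argument of [11], which works unchanged when the bounds vary in time.

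**Lemma 4.1.** *If some sequence of sets from $\emptyset$ to $\mathcal V$ satisfies (8), then an increasing one does.*

*Proof:* Among such sequences, minimize $\sum_k|\partial X(k)|$ and then $\sum_k|X(k)|$. Suppose that $A=X(k-1)$ is not contained in $B=X(k)$. Then $0<k<K$.

If $|\partial(A\cup B)|<|\partial B|$, replace $B$ by $A\cup B$. Otherwise (2) gives $|\partial(A\cap B)|\le|\partial A|$, and we replace $A$ by $A\cap B$. Neither change enlarges any difference $X(t)\setminus X(t-1)$. So (8) is preserved, contradicting minimality. $\square$

Call a curve *slow* if $r(k)>0$ implies $a(l)=0$ for $k\le l\le k+n$. Any curve whose infections and recoveries fall in different rounds becomes slow if the agents communicate $n+1$ times per step of the epidemic.

**Theorem 4.1.** *Consider a strongly connected network and an epidemic curve.*

1. *If a sweep with slack $0$ exists, the curve erases the safe values.*
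2. *If the curve is slow and erases the safe values, a sweep with slack $0$ exists.*
3. *If the curve erases the safe values, a sweep with slack $5\sqrt{\mu n}$ exists.*

*Proof of part 1:* We build an epidemic of exactly twice the size and then split it. Its members are tokens, each of which is an agent or a dummy.

Start with $D(-1)=\emptyset$. Suppose that $D(k-1)$ has $2f(k-1)$ tokens and contains $\partial X(k-1)$. To form $D(k)$, keep $2h(k-1)$ of these tokens, including all of $\partial X(k-1)$. Then add $2a(k)$ new tokens, namely the agents of $X(k)\setminus X(k-1)$ and as many fresh dummies as needed. Both steps are possible by (8). The set $D(k)$ has $2f(k)$ tokens, and it contains $\partial X(k)$ by (1).

Each token enters once and leaves once. At round $k$, exactly $2a(k)$ enter and $2r(k)$ leave. Pair up the tokens that enter in the same round, and separately pair up those that leave in the same round. The union of these two perfect matchings is bipartite, so the tokens can be colored with two colors that differ on every pair.

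Each color class has $a(k)$ entries and $r(k)$ exits at round $k$, and $c(K)\le n$ tokens in all. Within each class, replace the dummies by distinct agents not already in that class. This gives $\sigma,\tau\in\Sigma$ with
$$U(k)\supseteq\partial X(k-1)\cup\bigl(X(k)\setminus X(k-1)\bigr).$$
Thus $X(k)\subseteq X(k-1)^\circ\cup U(k)$, and induction gives $X(k)\subseteq Z(k)$. The pair is erasing, and Lemma 3.1 applies. $\square$

For parts 2 and 3, take an erasing pair from Lemma 3.1. By (5),
$$Z(k)\setminus Z(k-1)\subseteq U(k)\setminus U(k-1),\qquad\text{so}\quad |Z(k)\setminus Z(k-1)|\le2a(k). \tag{9}$$
By Lemma 4.1, it suffices to find sets $Y(k)$ from $\emptyset$ to $\mathcal V$ that satisfy (8).

*Proof of part 2:* Call round $k$ *sealed* if $\partial Z(k)\subseteq U(k)$. Round $-1$ is sealed. If round $k-1$ is sealed and $r(k)=0$, then $U(k)\supseteq U(k-1)$ and hence $Z(k)\supseteq Z(k-1)$. By (1) and (9), round $k$ is then sealed too.

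We claim that round $l-1$ is sealed whenever $a(l)>0$. This is clear if no recovery precedes $l$. Otherwise let $k<l$ be the last round with a recovery. Slowness gives $l>k+n$, and with (9) it gives $Z(k)\supseteq\dots\supseteq Z(k+n)$. These inclusions cannot all be strict, since that would force $Z(k)=\mathcal V$ and hence $Z(k+1)=\mathcal V$. So $Z(t)=Z(t-1)$ for some $t$ with $k<t<l$. Round $t$ is sealed by (5), and no further recovery occurs before $l$. The claim follows.

Given $k$, let $l$ be the first round after $k$ with $a(l)>0$, and set $Y(k)=Z(l-1)$. If there is no such round, then $Z(k)=\mathcal V$ by (9), and we set $Y(k)=\mathcal V$. In both cases $Y(k)\subseteq Z(k)$.

If $a(k)=0$, then $Y(k)=Y(k-1)$. If $a(k)>0$, then $Y(k-1)=Z(k-1)$. So (9) gives the first bound in (8). The second is trivial when $Y(k)=\mathcal V$. Otherwise $r(l)=0$ by slowness, and the claim gives
$$|\partial Y(k)|\le2f(l-1)=2\bigl(c(k)-q(l)\bigr)\le2h(k).\qquad\square$$

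*Proof of part 3:* Let $\ell(k)=|Z(k)\setminus Z(k+1)|$. The set $Z$ grows from size $0$ to size $n$, and by (9) its total gain is at most $2c(K)\le2n$. Hence $\sum_k\ell(k)\le n$. A node of $\partial Z(k)$ stays in $Z(k+1)$ only if it belongs to $U(k+1)$, so
$$|\partial Z(k)|\le2f(k+1)+\ell(k).$$

Let $W=\lceil\sqrt{n/\mu}\,\rceil$, and call round $k$ *good* if $\ell(k)\le n/W$. Round $-1$ is good, and any $W$ consecutive rounds include a good one. Given $k$, let $k'\le k$ be the last good round, so that $k-k'<W$. Set
$$Y(k)=Z(k')\cup\dots\cup Z(k).$$
Then $Y(k)\setminus Y(k-1)\subseteq Z(k)\setminus Z(k-1)$, which gives the first bound in (8). By (1) and (9),
$$\begin{aligned}|\partial Y(k)|&\le2f(k'+1)+n/W+2\bigl(c(k)-c(k')\bigr)\\&=2h(k)+2a(k'+1)+2\bigl(q(k+1)-q(k'+1)\bigr)+n/W\\&\le2h(k)+2\mu W+n/W.\end{aligned}$$
Since $\mu\le n$, the last two terms sum to at most $5\sqrt{\mu n}$. $\square$

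### 4.2 Discussion for Ring Networks

For $2\le2m<n$, let $\mathcal C_{n,m}$ be the undirected ring in which each node is joined to the $m$ nearest nodes on either side. It is $2m$-connected [14], so
$$|\partial X|\ge\min\{|X|,2m\}\quad\text{for }X\ne\mathcal V, \tag{10}$$
with equality for arcs.

**Proposition 4.1.** *A slow curve erases the safe values on $\mathcal C_{n,m}$ if and only if there are rounds $0\le k\le l$ such that $h(t)\ge m$ for $k\le t<l$ and $c(l)-q(k)\ge n/2$.*

*Proof:* Given a sweep with slack $0$, let $l$ be the first round with $X(l)=\mathcal V$. Let $k\le l$ be the largest round with $h(k-1)<m$; it exists because $h(-1)=0$. By (10), $|X(k-1)|\le2h(k-1)$. Hence
$$n\le2h(k-1)+2\bigl(c(l)-c(k-1)\bigr)=2\bigl(c(l)-q(k)\bigr).$$

Conversely, take nested arcs $X(t)$ of size $2(c(t)-q(k))$, truncated to $[0,n]$. For $t<k$ we have $|X(t)|\le2h(t)$. For $k\le t<l$ we have $|\partial X(t)|\le2m\le2h(t)$. Finally $X(l)=\mathcal V$. Theorem 4.1 completes both directions. $\square$

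In words, half of the agents must be infectious at some point of a period in which the continuing cases never fall below $m$. A flat epidemic with peak $m+1$ can do this. Two separate waves, each infecting just under half of the agents at once, cannot. So a lower peak and a smaller final size can be the more dangerous combination.

The next example shows that slowness cannot be dropped from part 2 of Theorem 4.1, and that part 3 has the right order for $\mu=1$.

**Proposition 4.2.** *For $n=24m^2$, some curve with $\mu=1$ erases the safe values on $\mathcal C_{n,m}$, although every sweep needs slack at least $2m=\sqrt{n/6}$.*

*Proof:* Label the nodes $-12m^2,\dots,-1,1,\dots,12m^2$ around the ring. Let $A_j=\{i:|i|\le j\}$, so that $A_j^\circ\supseteq A_{j-m}$. Put $T=8m^2+m$.

For $1\le i\le8m^2$, let $\sigma$ infect node $i$ in rounds $i,\dots,i+m$, and node $-(4m^2+i)$ in rounds $T+i,\dots,T+i+m$. Let $\tau$ be the mirror image of $\sigma$.

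Induction gives $Z(k)\supseteq A_k$ for $k\le8m^2$. After $2m$ more rounds, $Z(T+m)\supseteq A_{6m^2}\supseteq A_{4m^2+m}$. A second induction gives $Z(T+t)\supseteq A_{4m^2+t}$ for $m\le t\le8m^2$. So the pair is erasing.

Each wave has $8m^2$ infections, so any sweep has $8m^2\le|X(T)|\le16m^2$. By (10), $|\partial X(T)|\ge2m$, whereas $h(T)=0$. $\square$

## 5 Resiliency Results for the Static and Dynamic Policies

### 5.1 Phase Curves of the Two Policies

In [1], the fractions of susceptible, infectious and recovered agents satisfy $S+I+R=1$ and
$$S(k+1)=S(k)-b(k)\beta S(k)I(k)\Delta T,\qquad R(k+1)=R(k)+\gamma I(k)\Delta T, \tag{11}$$
with $R_0=\beta/\gamma$. We take $I(0)>0$ and $R(0)=0$, and write $b(k)R_0=\rho\,g(I(k))$.

- The *static policy* $b\equiv b_0$ has $\rho=b_0R_0$ and $g\equiv1$.
- The *dynamic policy* $b=1-2I$ has $\rho=R_0$ and $g(I)=\min\{1,1-2I\}$.

For $\rho>1$, the *phase curve* $\phi_\rho$ gives $I$ as a function of the cumulative fraction $u=1-S$:
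$$\phi_\rho'(u)=1-\frac1{\rho\,g(\phi_\rho(u))(1-u)},\qquad\phi_\rho(0)=0. \tag{12}$$
Under the static policy, $\phi_\rho(u)=u+\rho^{-1}\ln(1-u)$.

**Lemma 5.1.** *The function $\phi_\rho$ is defined on $[0,1)$. It increases up to a point $u^*$ and then decreases, with a unique positive zero $u_\infty(\rho)$. If $1<\rho_1<\rho_2$, then $\phi_{\rho_2}>\phi_{\rho_1}$ on $(0,1)$. Moreover, for each $\bar u\in(0,1)$ there are $\theta\in(0,1-\bar u)$ and $\eta>0$ such that*
$$\phi_{\rho_2}(u+\theta)\ge\phi_{\rho_1}(u)+\eta\quad\text{for }0\le u\le\bar u. \tag{13}$$

*Proof:* Under the dynamic policy, the slope (12) is negative at height $(1-1/\rho)/2$ for $u>0$. So, as in [1],
$$\phi_\rho<\tfrac12(1-1/\rho). \tag{14}$$
Under either policy, therefore, $1/\rho\le g(\phi_\rho)\le1$. The solution thus exists on $[0,1)$ and tends to $-\infty$. Its initial slope is positive, and $\phi_\rho''<0$ at every zero of $\phi_\rho'$. This gives the stated shape. Wherever two phase curves meet, the one with larger $\rho$ has the larger slope, which gives the comparison.

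Choose $v\in(0,\bar u)$ so that $\phi_{\rho_2}$ increases on $[0,2v]$. The inequality $\phi_{\rho_2}(u+\theta)>\phi_{\rho_1}(u)$ holds on $[0,v]$ whenever $0<\theta\le v$. On $[v,\bar u]$ it holds for small $\theta$ by uniform continuity. Compactness yields $\eta$. $\square$

For $0<\delta\le\frac12\min\{u_\infty,1-u_\infty\}$, call an epidemic curve *$\delta$-close to $\phi_\rho$* if
$$\mu\le\delta n,\qquad\Bigl|\frac{c(K)}n-u_\infty\Bigr|\le\delta,\qquad\Bigl|\frac{h(k)}n-\phi_\rho\Bigl(\frac{c(k)}n\Bigr)\Bigr|\le\delta\ \text{ for all }k.$$
Such a curve has $\mu\ge1$, and hence $1/n\le\delta$.

**Lemma 5.2.** *Fix $\beta$, $\gamma$, a policy with $\rho>1$, and $\delta$. If $\Delta T$, $I(0)$ and $1/n$ are small enough, then $c(k)=\lfloor n(1-S(k))\rfloor$ and $q(k)=\lfloor nR(k)\rfloor$ form an epidemic curve that is $\delta$-close to $\phi_\rho$.*

*Proof:* For small $\Delta T$, the quantities $S$, $I$ and $b$ stay positive, and $R(k+1)\le1-S(k)$. Since $R$ is bounded, $I(k)\to0$. So $1-S$ and $R$ increase strictly to a common limit, and $c$ and $q$ eventually coincide. They therefore form an epidemic curve, with $\mu\le n\Delta T\max\{\beta,\gamma\}+1$.

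The points $(1-S(k),I(k))$ are the vertices of an Euler polygon for (12). It starts at $(I(0),I(0))$ and has steps at most $\beta\Delta T$. Such polygons approximate $\phi_\rho$ uniformly on compact subsets of $[0,1)$ as $\Delta T,I(0)\to0$. Because $I(k)$ is positive and tends to $0$, the polygon ends near a zero of $\phi_\rho$. That zero is $u_\infty$, since $I$ increases while $1-S$ is small. Rounding, and passing from $f$ to $h$, add errors $O(\Delta T+1/n)$. $\square$

### 5.2 The Critical Reproduction Number

**Definition 5.1.** An ordering with profile $p$ *fits under* $\phi_\rho$ if, for some $u_0\in[0,1/2)$,
$$\frac{p(j)}{2n}\le\phi_\rho\Bigl(u_0+\frac j{2n}\Bigr)\quad\text{for }0\le j\le n. \tag{15}$$
The *critical reproduction number* $\rho_c(\mathcal G)$ is the infimum of the $\rho>1$ for which some ordering fits.

Geometrically, one magnifies the phase curve by two and tries to slide the profile, normalized by $n$, underneath it. The next theorem does not assume slowness, so the agents may communicate once per sampling period, as in [1].

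**Theorem 5.1.** *Fix either policy, $\rho>1$ and $\varepsilon>0$. There is $\delta>0$ such that the following hold for every strongly connected $\mathcal G$ and every curve $\delta$-close to $\phi_\rho$.*

1. *If $\rho>\rho_c(\mathcal G)+\varepsilon$, the curve erases the safe values.*
2. *If $\rho<\rho_c(\mathcal G)-\varepsilon$, the safe values survive.*

*Proof:* Put $\hat u=(1+u_\infty(\rho))/2$, and let $\Lambda$ be a Lipschitz constant of $\phi_\rho$ on $[0,\hat u]$. The constants $\Lambda$, $\theta$ and $\eta$ used below depend only on the policy, $\rho$ and $\varepsilon$.

For part 1, some ordering fits under $\phi_{\rho-\varepsilon}$ with a shift $u_0$. Taking $j=n$ in (15) shows that $u_0+1/2\le\bar u:=u_\infty(\rho-\varepsilon)$. Take $\theta,\eta$ from (13) with $\rho_1=\rho-\varepsilon$ and $\rho_2=\rho$. Then $\phi_\rho(\bar u+\theta)>0$, so $\bar u+\theta<u_\infty(\rho)$.

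Let $X(k)$ consist of the first $j(k)$ nodes of the ordering, where $j(k)$ is $2c(k)-\lceil2n(u_0+\theta)\rceil$ truncated to $[0,n]$. The increments are at most $2a(k)$, and $j(K)=n$ for small $\delta$. If $0<j(k)<n$, then $c(k)/n$ is within $\delta$ of $u_0+\theta+j(k)/(2n)$. By closeness, (13) and (15),
$$\frac{h(k)}n\ge\frac{p(j(k))}{2n}+\eta-(1+\Lambda)\delta.$$
For small $\delta$, the sets $X(k)$ thus form a sweep with slack $0$, and Theorem 4.1 applies.

For part 2, suppose that the curve erases the safe values. We show that $\rho_c\le\rho+\varepsilon$. Theorem 4.1 gives a sweep with slack $5\sqrt\delta\,n$. Order the nodes by the round in which they enter it. Put $\xi_0=0$, and if $v_j$ enters at round $k$, put
$$\xi_j=\frac{c(k-1)}n+\frac{j-|X(k-1)|}{2n}.$$
By (8), $\xi_j\le c(k)/n$. It follows that $\xi_{j+1}\ge\xi_j+1/(2n)$ for all $j<n$. By (1), $p(j)\le|\partial X(k-1)|+2\mu$, and so
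$$\frac{p(j)}{2n}\le\phi_\rho(\xi_j)+(\Lambda+5)\sqrt\delta. \tag{16}$$

We now move the points $\xi_j$ toward the peak $u^*$ of $\phi_\rho$ until they are equally spaced. Define
$$u_0=\max_{0\le l\le n}\Bigl(\min\{\xi_l,u^*\}-\frac l{2n}\Bigr)\ge0,\qquad u_j=u_0+\frac j{2n}.$$
The term $l=j$ gives $u_j\ge\min\{\xi_j,u^*\}$. Also, $\min\{\xi_l,u^*\}+(j-l)/(2n)$ is at most $\xi_j$ for $l\le j$, and at most $u^*$ for $l\ge j$. So $u_j$ lies between $\xi_j$ and $u^*$. Hence $u_j\le\hat u$ and $\phi_\rho(u_j)\ge\phi_\rho(\xi_j)$.

Apply (13) with $\rho_1=\rho$, $\rho_2=\rho+\varepsilon$ and $\bar u=\hat u$. Once $(\Lambda+5)\sqrt\delta\le\eta$, inequality (16) shows that the ordering fits under $\phi_{\rho+\varepsilon}$ with shift $u_0+\theta<1/2$. $\square$

### 5.3 Protocol with Few Transmissions

Below the threshold, the agents need not carry the large state of Algorithm 3.1 through the epidemic.

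**Theorem 5.2.** *Fix either policy, $\rho>1$ and $\varepsilon>0$. There are $\delta'>0$ and $N$, independent of the network, with the following property. If $\rho<\rho_c(\mathcal G)-\varepsilon$ and the curve is $\delta'$-close to $\phi_\rho$, then eventual resilient consensus is reached by a protocol in which, up to round $K$, each agent transmits at most $N$ times and stores at most $(d_{\max}+1)^N$ numbers.*

*Proof:* Take $\delta$ from Theorem 5.1. Set $\delta'=\delta/4$ and $N=\lceil2/\delta'\rceil+1$. Cut the rounds $0,\dots,K-1$ into consecutive blocks, closing a block once it contains at least $\delta'n$ infections and recoveries in total. There are at most $N$ blocks, each with at most $3\delta'n$ such events. Let round $K$ be one further block. The agents communicate only when passing from one block to the next, and otherwise keep their states.

Declare an agent infectious in a block if it is infectious in any round of that block. This gives an instance of our model with blocks as rounds. If block $t$ is $[k_t,k_{t+1})$, the new curve is
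$$\tilde c(t)=c(k_{t+1}-1),\qquad\tilde q(t)=q(k_t).$$
It has $\tilde h(t)=h(k_{t+1}-1)$ and $\tilde\mu\le4\delta'n$, so it is $\delta$-close to $\phi_\rho$. By Theorem 5.1 and Lemma 3.1, it has no erasing pair.

Each agent starts with its initial value. At every exchange, it replaces its state by the concatenation of the arrays held in $\mathcal N_i^+$, as in classical information gathering [15]. In block $t$, the array of agent $i$ is indexed by the walks $(i_0,\dots,i_t=i)$ with $i_{s-1}\in\mathcal N_{i_s}^+$. It therefore has at most $(d_{\max}+1)^t$ entries.

For an outbreak $\tau$ of the new curve, let $y_i^\tau(t)$ be the largest entry over the walks with $i_s\notin\tau(s)$ for all $s<t$. These numbers need not be stored, and they obey (3) at every regular agent. After round $K$, the agents flood their arrays and compute (7), which is safe by the proof of Lemma 3.1. $\square$

## 6 Examples

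We use the static policy unless stated otherwise. Its phase curve has peak $1-(1+\ln\rho)/\rho$. Let $\bar\rho\approx5.357$ be the value at which this peak equals $1/2$.

### 6.1 The Range of the Threshold

**Proposition 6.1.** *Under the static policy, every strongly connected network satisfies $2\ln2\le\rho_c(\mathcal G)\le\bar\rho$.*

*Proof:* A fit requires $u_\infty\ge1/2$, which means $\rho\ge2\ln2$. For the upper bound, take $\rho=\bar\rho$ and $u_0=u^*-1/2$. Since $\phi_\rho'\le1$ and $\phi_\rho(u^*)=1/2$, we have $\phi_\rho(u_0+x)\ge x$ for $0\le x\le1/2$. As $p(j)\le j$, every ordering fits. $\square$

For $\rho>2\ln2$, the phase curve is bounded away from zero on some closed interval of length $1/2$. Hence $\rho_c\to2\ln2$ along any sequence of undirected networks with pathwidth $o(n)$. This includes planar graphs, whose pathwidth is $O(\sqrt n)$ [16]. On such networks, no protocol has an asymptotically better threshold than storing the initial values and taking their median after the epidemic.

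At the other end, let $\mathcal G$ be undirected and $d$-regular, with all nontrivial adjacency eigenvalues at most $\lambda d$ in absolute value, where $0<\lambda<1$. By the expander mixing lemma [17], sets $A,B$ with no edge between them satisfy $|A||B|\le\lambda^2n^2$. Apply this to $X^\circ$ and $\mathcal V\setminus X$, where $X$ is the initial segment of size $n-\lceil\lambda n\rceil$ of any ordering. It gives $\max_jp(j)\ge(1-2\lambda)n-1$, so a fit requires
$$\max\phi_\rho\ge\frac12-\lambda-\frac1{2n}.$$

Thus $\rho_c\to\bar\rho$ as $\lambda\to0$ and $n\to\infty$, and in particular for complete graphs. Under the dynamic policy, (14) gives $\rho_c\ge1/(2\lambda+1/n)$. Ramanujan graphs have $\lambda\le2/\sqrt d$ [17], so for any $R_0$ a degree $O(R_0^2)$ independent of $n$ puts the network below its threshold.

### 6.2 Rings and Geometric Graphs

Consider $\mathcal C_{n,m}$ with $n\to\infty$ and $2m/n\to\alpha\in(0,1)$. By (10), the smallest profile is $p(j)=\min\{j,2m\}$ for $j<n$. A fit therefore requires $\phi_\rho\ge m/n$ on an interval of length $(n-1-2m)/(2n)$. Since $\phi_\rho'\le1$, such an interval of length $(n-2m)/(2n)$ is sufficient. Hence $\rho_c$ converges to the unique $\rho$ for which
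$$\{u:\phi_\rho(u)\ge\alpha/2\}\ \text{ has length }\ (1-\alpha)/2.$$

For $\alpha=1/2$ the limit is exactly $4\ln2\approx2.773$, because $\phi_\rho(1/2)=\phi_\rho(3/4)=1/4$ at that value. Comparing only the peak with half the pathwidth would predict about $2.615$. Between these two values more than $90\%$ of the agents are infected, and the safe values still survive.

The simulations in [1] use random geometric graphs in a square. Let the radius be $\alpha$ times the side, and order the nodes by their horizontal coordinate. With probability tending to one, $p(j)\le\min\{j,(\alpha+o(1))n\}$ for all $j$. The ring threshold is therefore an asymptotic upper bound for these networks.

## 7 Conclusion

We have determined when an SIR epidemic with known case counts and worst-case locations destroys the safe values of a strongly connected network. The criterion is exact for slow epidemics, and it gives an asymptotically sharp critical reproduction number for both policies of [1].

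Two questions remain open. Even in Theorem 5.2, the final step (7) searches over all outbreaks, and we do not know whether the threshold can be reached in polynomial time. Also, our impossibility results let the adversary place the infections, so the threshold for randomly placed infections may be higher.
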